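\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\nuc}[1]{\|#1\|_{\mathrm{nuc}}}
\newcommand{\fro}[1]{\|#1\|_{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hT}{\widehat{\Theta}}
\DeclareMathOperator{\tr}{tr}

\title{Always-Valid Risk Bounds for Online Matrix Completion:\\
A Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
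Wang and Li (2022) state an error bound for nuclear-norm penalized completion of a
$d_1\times d_2$ matrix that is meant to hold at all sample sizes $t$ at once, with probability
$1-\alpha$. As printed, their theorem is false: in a Gaussian model the bound is violated with
probability one. We give a short proof of a corrected theorem under the same assumptions. Put
$K=(d_1+d_2)/\alpha$. Their bound holds for their estimator, with half their constants,
simultaneously for all $t\le 2^{K^5-1}$. It holds for all $t$ once $\log K$ is replaced, in the
penalty and in the bound, by $\max\{\log K,\frac15\log\log_2(2t)\}$. The proof records each
observation as a rank-one update of a symmetric matrix, which reduces the matrix analysis to an
inequality $f''\le f'$ in one real variable. It needs neither Lieb's concavity theorem nor the
general Golden--Thompson inequality, and it treats sub-Gaussian and sub-exponential noise together.
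\end{abstract}

\section{Introduction}

We study the recovery of a low-rank matrix whose entries are revealed one at a time, with noise, to
an experimenter who may inspect the estimate and stop at any moment. An error bound is useful to
such an experimenter only if it holds at all times on one event of high probability.

The main theorem of \citet[Theorem 3.1]{WL} asserts a bound of this kind, of order $t^{-1/2}$ after
$t$ evenly spread observations. Our aim is a simple proof. The printed statement cannot be proved,
because it contradicts the law of the iterated logarithm. We prove a statement that implies theirs
up to a very large explicit horizon and carries a factor of order $\sqrt{\log\log t}$ after it.

Three choices keep the argument short.
\textbf{(a) Rank-one updates.} The usual way to symmetrize the noise matrix is the dilation, whose
increments have rank two. We allow extra terms on the diagonal, so that each increment is a scalar
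multiple of a rank-one projection. The trace exponential can then be handled by calculus, and the
extra noise terms cancel by polarization.
\textbf{(b) One noise condition.} Since only the scalar multiple is random given the past, the
assumed bound on the moment generating function applies as it stands, for both noise classes.
\textbf{(c) One subgradient.} A subgradient of the nuclear norm built from the noise removes all but
a low-rank part of it, and the Cauchy--Schwarz inequality gives the error bound.

\subsection{Main contributions}

\textbf{(i) An elementary proof of an always-valid risk bound.} Theorem~\ref{thm:main} covers
adaptive sampling, martingale noise and every sequence of penalties. Besides calculus and basic
linear algebra, its proof uses only Ville's maximal inequality for scalar supermartingales. No
matrix concentration inequality or oracle inequality is quoted. Table~\ref{tab:compare} compares the
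ingredients with those of the original argument.

\textbf{(ii) The printed bound on long time windows.} With the original penalty, the original bound
holds with half the constant for all $t\le 2^{K^5-1}$. It also holds on a long window that starts at
any prescribed time (Corollary~\ref{cor:window}). For the $5\times5$ experiments of \citet{WL},
where $\alpha=0.01$, the horizon is $2^{10^{15}-1}$.

\textbf{(iii) A counterexample for unrestricted time.} The printed theorem fails in every dimension
and for both noise classes (Proposition~\ref{prop:false}).

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Step & \citet{WL} & This paper\\
\midrule
Trace exponential & Lieb's theorem, through \citet{Tropp} & $f''\le f'$ (Lemma~\ref{lem:rankone})\\
Sub-Gaussian noise & moment bounds, matrix power series & hypothesis used directly\\
Sub-exponential noise & Orlicz norms, operator monotonicity & no separate argument\\
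Estimation error & quoted from \citet{Wainwright} & one subgradient (Lemma~\ref{lem:det})\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two arguments.}
\label{tab:compare}
\end{table}

\subsection{Related Works}

\textbf{Noisy matrix completion.} The model and the estimator are taken from \citet{WL}, who build
on the offline analysis of \citet{Lafond}. Lemma~\ref{lem:det} is a variant of the subgradient
argument of \citet[Theorem 1]{KLT}. They fit the free part of the subgradient to the estimator, and
we fit it to the noise.

\textbf{Continuous monitoring.} Combining linear boundaries over geometric epochs goes back to
\citet{DR}. \citet{HRMS} develop this method, under the name of stitching, for scalar and matrix
martingales, and Appendix~\ref{app:stitch} is an instance of it. That time-uniform estimation must
pay an iterated logarithm is known from \citet{Farrell} and \citet{DH}.

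\textbf{Matrix martingale concentration.} The trace exponential method is due to \citet{AW}. Placing
the compensator inside the exponential is the device of \citet{Oliveira}, who relies on the
Golden--Thompson inequality, and of \citet{Tropp}, who relies on Lieb's theorem. We know of no later
proof or correction of the theorem of Wang and Li. The shortest repair we can assemble from the
literature applies one of these two trace inequalities to the dilation, and continues with stitching
and an oracle inequality. Our proof removes the general trace inequality from that route.
Lemma~\ref{lem:rankone} is not a new inequality. It is the rank-one case of Golden--Thompson, and
$f''\le f'$ is a case of a classical bound on the Duhamel two-point function \citep[see][]{DLS}.
Sums of rank-one edge matrices are also familiar from graph sparsification \citep{SS}. The
simplification comes from observing that this easy case suffices for matrix completion.

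\subsection{Notations}

We write $\fro{\cdot}$, $\nuc{\cdot}$, $\op{\cdot}$ and $\|\cdot\|_{\max}$ for the Frobenius,
nuclear, operator and entrywise maximum norms, and $\ip AB=\tr(A^\top B)$. The singular value
decomposition gives
\[
\ip AB\le\op A\nuc B,\qquad \fro A\le\sqrt{\operatorname{rank}A}\,\op A .
\]
Also $x_+=\max\{x,0\}$, $x\wedge y=\min\{x,y\}$, and $\preceq$ is the semidefinite order. For a
confidence budget $\alpha\in(0,1)$, put
\[
d=d_1+d_2,\qquad K=\frac d\alpha,\qquad L=\log K,\qquad
L_t=\max\Big\{L,\ \tfrac15\log\log_2(2t)\Big\},\qquad T_*=2^{K^5-1}.
\]
Then $K>2$, and $L_t=L$ exactly when $t\le T_*$.

\section{Problem formulation}

This section recalls the setting of \citet{WL}. Section~\ref{sec:av} defines always-validity,
Section~\ref{sec:omc} the estimator, and Section~\ref{sec:reg} the assumptions.

\textbf{Model specifications.} The target $\Theta^*\in\mathbb R^{d_1\times d_2}$ has rank $r$. At
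time $t$ a policy selects an entry $\pi_t=(k_t,l_t)$ and observes
\[
y_t=G'(\Theta^*_{\pi_t})+\epsilon_t,
\]
where $G$ is known. The choice of $\pi_t$ may depend on the past. The information available just
before $y_t$ is seen is $\mathcal H_{t-1}=\sigma(\pi_1,y_1,\dots,\pi_{t-1},y_{t-1},\pi_t)$. We write
$E_{\pi_t}=e_{k_t}e_{l_t}^\top$.

\textbf{Summary statistics of the policy.} Let $p_t(k,l)$ be the fraction of the first $t$
observations made at $(k,l)$, and let
\[
\bar p_t=\min_{k,l}p_t(k,l),\qquad
S_t=\frac1t\max\Big\{\Big\|\sum_{i\le t}E_{\pi_i}E_{\pi_i}^\top\Big\|_{\mathrm{op}},\
\Big\|\sum_{i\le t}E_{\pi_i}^\top E_{\pi_i}\Big\|_{\mathrm{op}}\Big\}.
\]
Both sums are diagonal matrices, so $n_t:=tS_t$ is the largest number of observations in a single
row or column. In particular, $\max\{1,t/d\}\le n_t\le t$. A bound with $\bar p_t=0$ in its
denominator is read as $+\infty$.

\subsection{Always-valid prediction}\label{sec:av}

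\begin{definition}
A sequence $(r_t)$, which may depend on the data, is an \emph{always-valid risk bound} for
estimators $(\hT_t)$ if
$\mathbb P\big(\fro{\hT_t-\Theta^*}\le r_t\text{ for all }t\ge1\big)\ge1-\alpha$.
\end{definition}

Such a bound applies at every random time. An experiment that ends at a stopping time fits this
setting if we continue it with a fixed entry and zero noise.

\subsection{Online matrix completion}\label{sec:omc}

Given a penalty $\lambda_t>0$, the estimator is any solution of
\begin{equation}\label{eq:est}
\hT_t\in\operatorname*{arg\,min}_{\|\Theta\|_{\max}\le\gamma}
\big\{\Phi_t(\Theta)+\lambda_t\nuc\Theta\big\},\qquad
\Phi_t(\Theta)=\frac1t\sum_{i\le t}\big[G(\Theta_{\pi_i})-y_i\Theta_{\pi_i}\big].
\end{equation}
In terms of the noise matrix $M_t=\sum_{i\le t}\epsilon_iE_{\pi_i}$, the gradient of the loss has
entries
\begin{equation}\label{eq:grad}
\nabla\Phi_t(\Theta)_{kl}=p_t(k,l)\big[G'(\Theta_{kl})-G'(\Theta^*_{kl})\big]-(M_t)_{kl}/t .
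\end{equation}

\subsection{Regularity conditions}\label{sec:reg}

\begin{assumption}\label{as:box}
$\|\Theta^*\|_{\max}\le\gamma$.
\end{assumption}

\begin{assumption}\label{as:G}
$G$ is twice differentiable, and $G''\ge l_\gamma>0$ on $[-\gamma,\gamma]$.
\end{assumption}

\begin{assumption}\label{as:noise}
There are $\sigma>0$ and $b\ge0$ such that, for all $t$,
\[
\mathbb E\big[e^{s\epsilon_t}\mid\mathcal H_{t-1}\big]\le e^{s^2\sigma^2/2}
\qquad\text{whenever } b|s|\le1 .
\]
\end{assumption}

The $\sigma^2$-sub-Gaussian class of \citet{WL} is the case $b=0$. Their $\lambda$-sub-exponential
class is the case $\sigma=b=\lambda$. We do not need their upper bound on $G''$.

\section{Formal results}

Section~\ref{sec:pen} bounds the error in terms of $\op{M_t}$, Section~\ref{sec:grad} controls this
norm at all times, and Section~\ref{sec:main} combines the two. The proofs are in
Appendices~\ref{app:main} and~\ref{app:line}.

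\subsection{Penalization design principle}\label{sec:pen}

The penalty should dominate the operator norm of $\nabla\Phi_t(\Theta^*)=-M_t/t$. The following
deterministic bound also shows what is lost when it does not.

\begin{lemma}[\textbf{Estimation error bound}]\label{lem:det}
Under Assumptions~\ref{as:box} and~\ref{as:G}, for every $\lambda_t>0$,
\[
\bar p_t\,l_\gamma\fro{\hT_t-\Theta^*}\le
3\sqrt r\,\lambda_t+\sqrt{d_1\wedge d_2}\,\big(\op{M_t}/t-\lambda_t\big)_+ .
\]
\end{lemma}

\subsection{Gradient norm control}\label{sec:grad}

\begin{lemma}[\textbf{Both noise classes}]\label{lem:grad}
Under Assumption~\ref{as:noise}, with probability at least $1-\alpha$,
\[
\frac{\op{M_t}}t\le\rho_t:=8\sigma\sqrt{\frac{S_tL_t}t}+26\,b\,\frac{L_t}t
\qquad\text{for all }t\ge1 .
\]
\end{lemma}

To compare this with the penalties of \citet{WL}, define
\[
\Lambda_t(x)=
\begin{cases}
8\sigma\sqrt{S_tx/t}&\text{for sub-Gaussian noise},\\[2pt]
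48\lambda\big(\sqrt{S_tx/t}+x/t\big)&\text{for sub-exponential noise}.
\end{cases}
\]
Their choice is $\lambda_t=\Lambda_t(L)$. In both cases $\rho_t\le\Lambda_t(L_t)$.

\subsection{Always-valid prediction error process}\label{sec:main}

In this notation, \citet[Theorem 3.1]{WL} assert that for $\lambda_t=\Lambda_t(L)$, with probability
at least $1-\alpha$, the inequality
\begin{equation}\label{eq:WL}
\fro{\hT_t-\Theta^*}\le\frac{6\sqrt r\,\Lambda_t(L)}{\bar p_t\,l_\gamma}
\end{equation}
holds for all $t$. Their constants are thus $48$ and $288$. Here is the corrected theorem.

\begin{theorem}[\textbf{Always-valid risk bound}]\label{thm:main}
Under Assumptions~\ref{as:box}--\ref{as:noise}, with probability at least $1-\alpha$, for all
$t\ge1$ and all $\lambda_t>0$,
\begin{equation}\label{eq:main}
\fro{\hT_t-\Theta^*}\le
\frac{3\sqrt r\,\lambda_t+\sqrt{d_1\wedge d_2}\,(\rho_t-\lambda_t)_+}{\bar p_t\,l_\gamma}.
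\end{equation}
On the same event, the choice $\lambda_t=\Lambda_t(L_t)$ gives the following.

\textbf{(Sub-Gaussian case).} For all $t\ge1$,
\[
\fro{\hT_t-\Theta^*}\le\frac{24\sigma\sqrt r}{\bar p_t\,l_\gamma}\sqrt{\frac{S_tL_t}t}.
\]

\textbf{(Sub-exponential case).} For all $t\ge1$,
\[
\fro{\hT_t-\Theta^*}\le\frac{144\lambda\sqrt r}{\bar p_t\,l_\gamma}
\bigg(\sqrt{\frac{S_tL_t}t}+\frac{L_t}t\bigg).
\]
\end{theorem}

\begin{corollary}[\textbf{The original estimator and bound}]\label{cor:window}
Suppose that Assumptions~\ref{as:box} and~\ref{as:G} hold, that the noise belongs to either class,
and that $\lambda_t=\Lambda_t(L)$. Let $J$ be the interval $[1,T_*]$, or the interval
$[t_0,\,t_0T_*/d]$ for a fixed integer $t_0\ge1$. With probability at least $1-\alpha$, inequality
\eqref{eq:WL} holds for all $t\in J$, with $3$ in place of $6$.
\end{corollary}

\begin{remark}
Since $T_*>d$, the corollary also proves \eqref{eq:WL} at each fixed time, however large, under
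adaptive sampling. For all times at once, the original estimator is covered by \eqref{eq:main}. The
second term of the numerator then vanishes up to $T_*$ and is $O(\sqrt{\log\log t/t})$ afterwards.
\end{remark}

\section{A Counterexample}

The restriction on time in Corollary~\ref{cor:window} cannot be dropped.

\begin{proposition}[\textbf{The printed theorem is false}]\label{prop:false}
Take any $d_1,d_2,\alpha$ and any $\Theta^*$ with $\|\Theta^*\|_{\max}<\gamma$. Let $G(x)=x^2/2$,
let the policy cycle through all entries in a fixed order, and let the $\epsilon_t$ be independent
$N(0,1)$ variables. This noise lies in both classes, with $\sigma=\lambda=1$. For either penalty
$\lambda_t=\Lambda_t(L)$, the probability that \eqref{eq:WL} holds for all $t$ is zero.
\end{proposition}

The proof is in Appendix~\ref{app:false}. By continuity of probability, the chance that
\eqref{eq:WL} holds for all $t\le T$ tends to zero as $T\to\infty$. So the printed theorem also
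fails for large finite horizons.

\begin{remark}
The gap in the original argument is in Appendix~A.3 of \citet{WL}. The maximal inequality used there
requires a threshold and a variance cap that are fixed numbers. It is applied with $t\lambda_t/2$
and $tS_t$, both of which change with $t$.
\end{remark}

\begin{remark}
A different estimator would not help. For $d_1=d_2=1$ the example is the estimation of a Gaussian
mean. There, any deterministic radius that is always valid for all values of the mean is at least
$\frac12\sqrt{(1-\alpha)\log\log t/t}$ infinitely often \citep[Proposition 11 and Example 2]{DH}.
The order in $t$ of Theorem~\ref{thm:main} is therefore optimal.
\end{remark}

\section{Conclusions and Future Directions}

The risk bound of Wang and Li holds up to time $T_*$, and holds at all times after an
iterated-logarithm correction. Both facts follow from a rank-one trace inequality, Ville's
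inequality and one subgradient. We have not determined whether the factor $\sqrt{d_1\wedge d_2}$ in
\eqref{eq:main} is needed when the original penalty is kept beyond $T_*$. Also, like the original
bound, ours is informative only after every entry has been observed. An equally short treatment of
earlier times would be of interest.

\begin{thebibliography}{99}\small

\bibitem[Ahlswede and Winter(2002)]{AW}
R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels.
\emph{IEEE Trans. Inform. Theory}, 48:569--579, 2002.

\bibitem[Darling and Robbins(1967)]{DR}
D.~A. Darling and H.~Robbins. Iterated logarithm inequalities.
\emph{Proc. Natl. Acad. Sci. USA}, 57:1188--1192, 1967.

\bibitem[Duchi and Haque(2024)]{DH}
J.~C. Duchi and S.~Haque. An information-theoretic lower bound in time-uniform estimation.
In \emph{Conference on Learning Theory}, 2024. arXiv:2402.08794.

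\bibitem[Dyson et~al.(1978)]{DLS}
F.~J. Dyson, E.~H. Lieb and B.~Simon. Phase transitions in quantum spin systems with isotropic and
nonisotropic interactions. \emph{J. Stat. Phys.}, 18:335--383, 1978.

\bibitem[Farrell(1964)]{Farrell}
R.~H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests.
\emph{Ann. Math. Statist.}, 35:36--72, 1964.

\bibitem[Hartman and Wintner(1941)]{HW}
P.~Hartman and A.~Wintner. On the law of the iterated logarithm.
\emph{Amer. J. Math.}, 63:169--176, 1941.

\bibitem[Howard et~al.(2021)]{HRMS}
S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic
confidence sequences. \emph{Ann. Statist.}, 49:1055--1080, 2021. arXiv:1810.08240.

\bibitem[Koltchinskii et~al.(2011)]{KLT}
V.~Koltchinskii, K.~Lounici and A.~B. Tsybakov. Nuclear-norm penalization and optimal rates for
noisy low-rank matrix completion. \emph{Ann. Statist.}, 39:2302--2329, 2011. arXiv:1011.6256.

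\bibitem[Lafond(2015)]{Lafond}
J.~Lafond. Low rank matrix completion with exponential family noise.
In \emph{Conference on Learning Theory}, 2015.

\bibitem[Oliveira(2010)]{Oliveira}
R.~I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson.
\emph{Electron. Commun. Probab.}, 15:203--212, 2010. arXiv:1004.3821.

\bibitem[Spielman and Srivastava(2008)]{SS}
D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances.
In \emph{ACM Symposium on Theory of Computing}, 2008.

\bibitem[Tropp(2011)]{Tropp}
J.~A. Tropp. Freedman's inequality for matrix martingales.
\emph{Electron. Commun. Probab.}, 16:262--270, 2011. arXiv:1101.3039.

\bibitem[Ville(1939)]{Ville}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Wainwright(2019)]{Wainwright}
M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}.
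Cambridge University Press, 2019.

\bibitem[Wang and Li(2022)]{WL}
C.-H. Wang and W.~Li. Always-valid risk bounds for low-rank online matrix completion.
arXiv:2211.10363, 2022. Also listed as \emph{Always Valid Risk Monitoring for Online Matrix
Completion}.

\end{thebibliography}

\appendix

\section{Main Proofs}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

On the event of Lemma~\ref{lem:grad}, Lemma~\ref{lem:det} gives \eqref{eq:main}. If
$\lambda_t=\Lambda_t(L_t)$, then $\lambda_t\ge\rho_t$ and the numerator equals
$3\sqrt r\,\Lambda_t(L_t)$. \qed

\subsection{Proof of Lemma~\ref{lem:det}}

Put $\Delta=\hT_t-\Theta^*$, $R=M_t/t$ and $W=R/\max\{\lambda_t,\op R\}$, so that $\op W\le1$. Let
$\Theta^*=U\Sigma V^\top$ be a singular value decomposition in which $U$ and $V$ have $r$ columns.
Set
\[
P=UU^\top,\qquad Q=VV^\top,\qquad Z=UV^\top+(I-P)W(I-Q).
\]
The two terms of $Z$ have orthogonal row spaces and orthogonal column spaces, so $\op Z\le1$. Also
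$\ip Z{\Theta^*}=\nuc{\Theta^*}$. Hence $\nuc{\hT_t}-\nuc{\Theta^*}\ge\ip Z\Delta$.

For $0<s\le1$, the point $\hT_t-s\Delta$ is feasible in \eqref{eq:est}, and by convexity its nuclear
norm is at most $\nuc{\hT_t}-s\ip Z\Delta$. Comparing its objective value with that of $\hT_t$ and
letting $s\downarrow0$ gives $\ip{\nabla\Phi_t(\hT_t)}\Delta\le-\lambda_t\ip Z\Delta$. By
\eqref{eq:grad} and the mean value theorem, the left side is at least
$\bar p_tl_\gamma\fro\Delta^2-\ip R\Delta$. The Cauchy--Schwarz inequality now gives
\[
\bar p_t\,l_\gamma\fro\Delta\le\fro{R-\lambda_tZ}.
\]
Finally,
\[
R-\lambda_tZ=\lambda_t\big[PW+(I-P)WQ-UV^\top\big]+(R-\lambda_tW).
\]
Each of the three matrices in the bracket has rank at most $r$ and operator norm at most $1$, hence
Frobenius norm at most $\sqrt r$. The last term has rank at most $d_1\wedge d_2$ and operator norm
$(\op R-\lambda_t)_+$. \qed

\subsection{Proof of Lemma~\ref{lem:grad}}\label{app:stitch}

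For $j=1,2,\dots$, apply Lemma~\ref{lem:line} below with
\[
h_j=3L+2\log j,\qquad \frac1{\theta_j}=b+\frac\sigma2\sqrt{\frac{2^j}{h_j}} .
\]
The failure probabilities sum to at most $2dK^{-3}\pi^2/6=\alpha\pi^2/(3K^2)<\alpha$. Suppose that
none of the failures occurs. Given $t$, choose $j$ with $2^{j-1}\le n_t<2^j$. Then
\[
\op{M_t}\le\frac{2h_j}{\theta_j}+\frac{\theta_j\sigma^2n_t}2
\le2bh_j+\sigma\sqrt{n_th_j}\bigg(\sqrt{\frac{2^j}{n_t}}+\sqrt{\frac{n_t}{2^j}}\bigg)
\le2bh_j+\frac3{\sqrt2}\,\sigma\sqrt{n_th_j}.
\]
Since $n_t\le t$, we have $j\le\log_2(2t)$, and so $h_j\le13L_t$. Divide by $t$ and use
$3\sqrt{13/2}<8$. \qed

\subsection{Proof of Corollary~\ref{cor:window}}

For $J=[1,T_*]$ this is Theorem~\ref{thm:main}, because $L_t=L$ on $J$. For the other interval,
repeat Appendix~\ref{app:stitch} with $2^jt_0/d$ in place of $2^j$. If $t\in J$, then
$t_0/d\le n_t\le t_0T_*/d$. The index with $2^{j-1}t_0/d\le n_t<2^jt_0/d$ therefore satisfies
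$1\le j\le K^5$, so that $h_j\le13L$. This gives $\op{M_t}/t\le\Lambda_t(L)$ throughout $J$, and
Lemma~\ref{lem:det} applies. \qed

\section{Always-Valid Inequality for the Noise Matrix}\label{app:line}

This section contains all the matrix concentration that we need. We use the inequality of
\citet{Ville}: a nonnegative supermartingale $(X_t)$ with constant initial value $X_0$ satisfies
$\mathbb P(\exists t:X_t\ge a)\le X_0/a$ for every $a>0$.

\subsection{A linear boundary}

\begin{lemma}\label{lem:line}
Let Assumption~\ref{as:noise} hold, and let $h,\theta>0$ with $b\theta\le1$. With probability at
least $1-2de^{-h}$,
\[
\op{M_t}\le\frac{2h}\theta+\frac{\theta\sigma^2n_t}2\qquad\text{for all }t\ge1 .
\]
\end{lemma}

\begin{proof}
For each choice of sign, define
\[
u_i=\frac1{\sqrt2}\begin{pmatrix}e_{k_i}\\ e_{l_i}\end{pmatrix}\in\mathbb R^{d},\qquad
\xi_i^\pm=\pm\theta\epsilon_i-\frac{\theta^2\sigma^2}2,\qquad
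A_t^\pm=\sum_{i\le t}\xi_i^\pm\,u_iu_i^\top .
\]
The unit vector $u_t$ and the matrix $A^\pm_{t-1}$ are $\mathcal H_{t-1}$-measurable, and
$\mathbb E[e^{\xi_t^\pm}\mid\mathcal H_{t-1}]\le1$. Lemma~\ref{lem:rankone} below, with
$A=A^\pm_{t-1}$, $u=u_t$ and $s=\xi^\pm_t$, therefore shows that $\tr e^{A_t^\pm}$ is a nonnegative
supermartingale. It starts at $d$. By Ville's inequality, with probability at least $1-2de^{-h}$
both traces stay below $e^h$ forever, and then $A_t^\pm\preceq hI$ for all $t$.

On this event, take unit vectors $v\in\mathbb R^{d_1}$ and $w\in\mathbb R^{d_2}$, and put
$z_\pm=(v,\pm w)\in\mathbb R^d$. Then $\|z_\pm\|_2^2=2$ and
$(u_i^\top z_\pm)^2=(v_{k_i}\pm w_{l_i})^2/2$. Hence
\[
4h\ \ge\ z_+^\top A_t^+z_++z_-^\top A_t^-z_-
\ =\ 2\theta\,v^\top M_tw-\frac{\theta^2\sigma^2}2\sum_{i\le t}\big(v_{k_i}^2+w_{l_i}^2\big).
\]
No row or column has been observed more than $n_t$ times, so the last sum is at most $2n_t$.
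Rearrange and maximize over $v$ and $w$.
\end{proof}

\subsection{Auxiliary lemma}

\begin{lemma}[\textbf{Rank-one update}]\label{lem:rankone}
For a real symmetric matrix $A$, a unit vector $u$ and $s\in\mathbb R$,
\[
\tr e^{A+suu^\top}\le\tr e^A+(e^s-1)\,u^\top e^Au .
\]
\end{lemma}

\begin{proof}
Put $B=A+suu^\top$ and $f(s)=\tr e^B$. The usual formula for the derivative of a matrix exponential,
$\frac{\mathrm d}{\mathrm ds}e^B=\int_0^1e^{\tau B}uu^\top e^{(1-\tau)B}\,\mathrm d\tau$, gives
\[
f'(s)=u^\top e^Bu,\qquad
f''(s)=\int_0^1\big(u^\top e^{\tau B}u\big)\big(u^\top e^{(1-\tau)B}u\big)\,\mathrm d\tau .
\]
Let $\mu_i$ be the eigenvalues of $B$, and let $c_i$ be the squared coordinates of $u$ in a
corresponding orthonormal eigenbasis, so that $\sum_ic_i=1$. For $0\le\tau\le1$, concavity of
$x\mapsto x^\tau$ gives
\[
u^\top e^{\tau B}u=\sum_ic_ie^{\tau\mu_i}\le\Big(\sum_ic_ie^{\mu_i}\Big)^\tau=f'(s)^\tau .
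\]
Thus $f''\le f'$, which says that $x\mapsto f(\log x)$ is concave on $(0,\infty)$. This function
lies below its tangent at $x=1$. Evaluating at $x=e^s$ proves the lemma.
\end{proof}

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

Here $\bar p_t\to1/(d_1d_2)$ and $S_t\le1$, so $\lambda_t$ and the right side of \eqref{eq:WL} are
both $O(t^{-1/2})$. Consider an outcome on which \eqref{eq:WL} holds for all $t$. Then
$\hT_t\to\Theta^*$, so $\|\hT_t\|_{\max}<\gamma$ for all large $t$. For such $t$, the $(1,1)$ entry
of $\hT_t$ can be moved by a small amount $s$ of either sign, and this changes the nuclear norm by
at most $|s|$. Optimality and \eqref{eq:grad} give
\[
\big|\,p_t(1,1)\,(\hT_t-\Theta^*)_{11}-(M_t)_{11}/t\,\big|\le\lambda_t .
\]
Hence $(M_t)_{11}=O(\sqrt t)$ on this outcome.

At $t=md_1d_2$, however, $(M_t)_{11}$ is the $m$th partial sum $Y_m$ of a sequence of independent
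standard normal variables. The law of the iterated logarithm \citep{HW} states that
$\limsup_{m}Y_m/\sqrt{2m\log\log m}=1$ almost surely. The outcomes considered therefore form a null
set. \qed

\end{document}
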